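# ON THE COMPLEXITY OF SECOND-ORDER CONDITIONS FOR $C^{1,1}$ VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

We ask how many queries to a $C^{1,1}$ vector function on $\mathbb R^m$, $m\ge2$, are needed to get within distance $\delta$ of a point satisfying the second-order necessary condition of Peano, Riemann or Clarke type up to an error $\eta$. Let $L$ be the Lipschitz constant of the derivative. Suppose that $L/\eta\ge K$ and that the allowed initial gap is at least $K\eta\delta^2$, where $K$ is an absolute constant. We prove that deterministic local algorithms need $(L/K\eta)^{(m-1)/2}$ queries and that randomized ones need at least half the square root of this number. This holds even for scalar $C^\infty$ functions and an oracle giving all derivatives. The deterministic exponent is exact. Thus the known polynomial algorithms, which concern convex combinations of nearby Hessians, have no counterpart for the pointwise conditions.

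## 1. $C^{1,1}$ vector functions and second-order conditions

A differentiable function $f:\mathbb R^m\to\mathbb R^n$ is of class $C^{1,1}$ when $\nabla f$ is locally Lipschitz. Its Hessian then exists almost everywhere, and its second-order Clarke subdifferential is

$$\partial^2f(x)=\operatorname{clconv}\{\lim\nabla^2f(x_k):x_k\to x,\ \nabla^2f(x_k)\text{ exists}\}.\tag{1.1}$$

The second Peano and Riemann directional derivatives $f''_P(x;d)$ and $f''_R(x;d)$ are the sets of cluster points, as $t\downarrow0$, of

$$2\,\frac{f(x+td)-f(x)-t\nabla f(x)d}{t^2},\qquad \frac{f(x+2td)-2f(x+td)+f(x)}{t^2},\tag{1.2}$$

respectively. These sets are nonempty, and La Torre [9, Theorems 3.3 and 3.4] proved that

$$f''_P(x;d)\subset\operatorname{conv}f''_R(x;d)\subset\partial^2f(x)(d,d).\tag{1.3}$$

For $f$ of class $C^2$, all three sets reduce to $\{\nabla^2f(x)(d,d)\}$.

Let $C\subset\mathbb R^n$ be a pointed closed convex cone with nonempty interior. If $x$ is a local weak minimum point of $f$ with respect to $C$, then [9, Theorem 4.5]

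$$f''_P(x;d)\not\subset-\operatorname{int}C\quad\text{whenever }\nabla f(x)d\in-C.\tag{1.4}$$

By (1.3), this strengthens the corresponding condition written with $\partial^2f(x)$; for conditions of the latter kind see [5, 6].

A necessary condition is useful for computation only if points satisfying it can be found. When the Hessian is Lipschitz, this is possible, up to a prescribed error, with a number of queries that depends at most polylogarithmically on $m$ [7, 13]. Lower bounds in the smooth setting, polynomial in the inverse accuracy, are given in [2, 14]. For $C^{1,1}$ data, second derivatives may change abruptly, and it is natural to allow an error $\delta$ in the position as well. This can be done in two ways. In the scalar case, one may ask for a point $x$ such that

(A) the second-order condition holds, up to $\eta$, at some point of the closed ball $B(x,\delta)$;

(B) some convex combination of Hessians taken in $B(x,\delta)$ is $\succeq-\eta I$.

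*Example 1.1.* The Hessian of $f(x)=e^{x_1}\cos x_2$ has eigenvalues $\pm e^{x_1}$, and the Hessians at $(0,\pm\pi/2)$ are opposite. For $\delta=2$ and $\eta<e^{-2}$, the origin satisfies (B) but not (A).

Requirement (B) is the second-order version of the Goldstein stationarity used in [15]. Guan and So [3] and Lei, Pong, Yue, Zeng and Zhang [11] have given randomized smoothing algorithms for it; obstructions to deterministic methods are found in [4]. Requirement (A) is the one that locates a point of the kind described by (1.4).

In this paper we prove that (A) is exponentially hard. For an initial gap of order $\eta\delta^2$, large enough to make the problem nontrivial, exhaustive search on a sphere is optimal among deterministic methods, up to a constant in the base of the exponential. Randomization can at most halve the exponent.

The closest earlier result known to us is of first order. Kornowski and Shamir [8] proved that exponentially many queries are needed to get near a point where a Lipschitz function has a small Clarke subgradient. From them we take the idea of combining many scales with a channel in a hidden position. At second order there is a further obstacle. Small oscillations can remove flat regions, but they create local minima, and (1.4) holds at each of those. We therefore use a hierarchy of narrow valleys that starts from every point of space, in which each valley ends inside a larger and deeper one. The other tools are standard: the resisting oracle of [12] and the regularization of Lasry and Lions [10].

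## 2. Approximate second-order points and local algorithms

Throughout, $m\ge2$, $0<\eta\le L$, and $\delta,\Delta>0$. Fix $c\in\operatorname{int}C$ and put

$$\Lambda=\{\lambda\in\mathbb R^n:\langle\lambda,v\rangle\ge0\text{ for all }v\in C,\ \langle\lambda,c\rangle=1\}.$$

The scalar case is $n=1$, $C=\mathbb R_+$, $c=1$.

*Definition 2.1.* The class $\mathcal F(L,\Delta)$ consists of the $C^{1,1}$ functions $f:\mathbb R^m\to\mathbb R^n$ such that, for every $\lambda\in\Lambda$, the function $\varphi=\langle\lambda,f\rangle$ has an $L$-Lipschitz gradient and $\varphi(0)-\inf\varphi\le\Delta$.

*Definition 2.2.* A point $y$ is an *$\eta$-Peano point* of $f$ if

$$f''_P(y;d)\not\subset-\eta c-\operatorname{int}C\tag{2.1}$$

for every unit vector $d$ with $\nabla f(y)d\in-C$. Replacing $f''_P(y;d)$ by $f''_R(y;d)$ or by $\partial^2f(y)(d,d)$ defines *$\eta$-Riemann* and *$\eta$-Clarke points*.

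By (1.3) and the convexity of $-\eta c-\operatorname{int}C$, Peano points are Riemann points, and Riemann points are Clarke points. We prove lower bounds for the weakest notion and upper bounds for the strongest.

*Definition 2.3.* A *deterministic local algorithm* with $T$ queries chooses points $x_1,\dots,x_T$ in succession, receives the germ of $f$ at each, and returns a point. Each choice is an arbitrary function of the preceding answers. A *randomized local algorithm* is a deterministic one chosen at random. A run *succeeds* if the returned point is within distance $\delta$ of an $\eta$-Clarke point.

The germ determines the value and all derivatives, classical or generalized. No limit is placed on the computation between queries, and success does not require the first derivative to be small.

**THEOREM 2.4** (lower bounds). *There is an absolute constant $K$ with the following property. Let $L\ge K\eta$ and $\Delta\ge K\eta\delta^2$, and put*

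$$Q=\Big(\frac{L}{K\eta}\Big)^{(m-1)/2}.\tag{2.2}$$

(i) *Every deterministic local algorithm with $T\le Q$ queries fails on some $C^\infty$ function in $\mathcal F(L,\Delta)$.*

(ii) *For every randomized local algorithm with $T$ queries, there is a $C^\infty$ function in $\mathcal F(L,\Delta)$ on which it succeeds with probability at most $T^2/Q+10^{-m}$.*

**THEOREM 2.5** (upper bound). *Fix $\lambda\in\Lambda$. There is a deterministic algorithm which, for every $f\in\mathcal F(L,\Delta)$, uses at most*

$$\Big(1+\frac{4\Delta}{\eta\delta^2}\Big)\Big(\frac{625L}{\eta}\Big)^{(m-1)/2}\tag{2.3}$$

*evaluations of $(f,\nabla f)$ and returns a point within distance $\delta$ of an $\eta$-Peano point $y$ with $\|\nabla\langle\lambda,f\rangle(y)\|\le\eta\delta$. If $\Delta<\eta\delta^2/2$, the origin is already an admissible output.*

For $L\ge K\eta$ and $\Delta=K\eta\delta^2$, the deterministic complexity therefore lies between $(a_1L/\eta)^{(m-1)/2}$ and $(a_2L/\eta)^{(m-1)/2}$, with absolute constants $a_1,a_2>0$. This holds for each of the three notions in Definition 2.2. A randomized algorithm succeeding with probability $1/2$ needs at least $\sqrt Q/2$ queries. In particular, the cost is exponential in $m$ even for fixed values of $L,\Delta,\eta,\delta$.

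For comparison we state, in our notation, the polynomial bound for requirement (B). The scalar result and the smoothing idea are those of [3, 11]; a short proof is included in Section 5.

**PROPOSITION 2.6.** *Fix $\lambda\in\Lambda$. There is a randomized algorithm, using a number of evaluations of $\nabla f$ polynomial in $m$, $L/\eta$ and $\Delta/(\eta\delta^2)$, with the following property. For every $f\in\mathcal F(L,\Delta)$, with probability at least $2/3$, it returns $x$ such that the means of $\nabla\langle\lambda,f\rangle$ and $\nabla^2\langle\lambda,f\rangle$ over $B(x,\delta)$ are, respectively, of norm at most $\eta\delta$ and $\succeq-\eta I$.*

## 3. Preliminary properties

Let $0<\theta\le1/600$. Fix two $C^\infty$ functions $\sigma,h$ on $\mathbb R$ as follows. The first vanishes on $(-\infty,0]$, satisfies $0\le\sigma''\le1$, and has $\sigma''=1$ on $[1,\infty)$. Hence

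$$\tfrac12(t-1)_+^2\le\sigma(t)\le\tfrac12t_+^2.\tag{3.1}$$

The second is nonincreasing and satisfies

$$h\ge-2,\qquad h''\le5,\qquad h(t)=\tfrac12-\tfrac12(t+2)^2\quad\text{for }-\tfrac32\le t\le0.\tag{3.2}$$

Such a function exists: $h(0)=-3/2$, and the slope $h'(0)=-2$ can be brought to zero, with $h''\le5$, while $h$ decreases by less than $1/2$. Note that $h>0$ on $(-\infty,-1)$.

Let $R>0$, $w=\theta R$, and $\|a-b\|\le R/2$. Put $u=(b-a)/\|b-a\|$, with $u=e_1$ if $a=b$, and write $x=b+su+z$ with $z\perp u$. The *valley of size $R$ from $a$ to $b$*, with offset $\gamma\in[0,1/100]$, is

$$q(x)=\tfrac12\|z\|^2+w^2\big[\sigma(s/w)+h(s/R)+\gamma\big].\tag{3.3}$$

Its *bed* is the cylinder $D=\{x:-R\le s\le3w,\ \|z\|\le2w\}$.

**LEMMA 3.1.** *A valley has the following properties.*

(i) *$q\ge-2w^2$ and $\nabla^2q\preceq2I$ everywhere, and $q>0$ outside $D$.*

(ii) *$q\le-w^2/3$ on $B(a,w/2)$.*

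(iii) *If $x\in D$ and $\|x-b\|\ge4w$, then $\nabla^2q(x)(u,u)=-\theta^2$.*

*Proof.* The lower bound follows from $h\ge-2$. The Hessian is the identity on $u^\perp$, and its remaining eigenvalue is $\sigma''+\theta^2h''\le2$. If $q(x)\le0$, then $\|z\|\le2w$, $\sigma(s/w)\le2$, and $h(s/R)\le0$. These give $x\in D$, which proves (i).

For $x\in B(a,w/2)$, (3.1) gives

$$\tfrac12\|z\|^2+w^2\sigma(s/w)\le\tfrac12\|x-a\|^2\le w^2/8.$$

Also $s/R\ge-0.55$, so $h(s/R)\le-0.55$. This proves (ii).

Points of $D$ with $s>0$ lie within $\sqrt{13}\,w$ of $b$. In (iii) we thus have $-R\le s\le0$, where $\sigma''(s/w)=0$ and $h''(s/R)=-1$. $\square$

We shall take a minimum of valleys and then smooth it. Averaging Hessians may destroy a negative eigenvalue, so we need a direction of negative curvature that is common to all nearby points.

Let $g=\min_iq_i$ be bounded, where the $q_i$ are $C^\infty$ functions with $\nabla^2q_i\preceq2I$. Call $q_i$ *active* at $y$ if $q_i(y)=g(y)$. Assume that only finitely many $q_i$ are active on each compact set. Define

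$$G(x)=\max_y\big[g(y)-2\|x-y\|^2\big].\tag{3.8}$$

The function maximized is strongly concave. Its maximizer $y(x)$ is therefore unique, and it depends continuously on $x$. Moreover,

$$g\le G\le\sup g,\qquad 2\|x-y(x)\|^2\le\sup g-\inf g.\tag{3.9}$$

**LEMMA 3.2.** *The gradient of $G$ is $4$-Lipschitz. Suppose that the functions active at $y_0=y(x_0)$ have affinely independent gradients there, and that each of their Hessians at $y_0$ has an eigenvalue at most $-\theta^2$. Then there are a neighborhood $U$ of $x_0$ and a unit vector $d$ such that*

$$\nabla^2G(x)(d,d)\le-\theta^2/2\quad\text{for almost every }x\in U.\tag{3.10}$$

*Proof.* The function $G+2\|\cdot\|^2$ is convex. Given $x,v$, put $y_\pm=y(x\pm v)$ and $e=(y_+-y_-)/2$. Test (3.8) at $x$ with the midpoint of $y_\pm$. Since $g-\|\cdot\|^2$ is concave, we obtain

$$G(x+v)+G(x-v)-2G(x)\le2\|e\|^2-4\|v-e\|^2\le4\|v\|^2.$$

Thus $G-2\|\cdot\|^2$ is concave, and the first assertion follows.

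By concavity, $y=y(x)$ if and only if

$$4(y-x)=\sum_i\mu_i\nabla q_i(y)\tag{3.11}$$

for a probability vector $\mu$ supported on the functions active at $y$. For $x$ near $x_0$, those functions are among the ones active at $y_0$. By affine independence, $\mu(x_0)$ is unique, and $\mu(x)\to\mu(x_0)$ as $x\to x_0$.

Suppose first that two weights $\mu_i(x_0),\mu_j(x_0)$ are positive. They remain positive near $x_0$. Put

$$v(x)=\nabla q_i(y(x))-\nabla q_j(y(x)).$$

This vector is continuous in $x$ and nonzero near $x_0$. Replacing $\mu_i,\mu_j$ by $\mu_i-4t,\mu_j+4t$ in (3.11) shows that $y(x+tv(x))=y(x)$ for small $|t|$. Consequently, wherever the Hessian exists,

$$\nabla^2G(x)(v(x),v(x))=-4\|v(x)\|^2.$$

Since $\|\nabla^2G\|\le4$, (3.10) holds near $x_0$ with $d=v(x_0)/\|v(x_0)\|$.

Suppose instead that $\mu_i(x_0)=1$ for some $i$. Fix $x$ near $x_0$ and put $\bar q=\sum_j\mu_j(x)q_j$. Define $\bar G$ by (3.8), with $\bar q$ in place of $g$. We have $\bar G\ge G$ everywhere, and $\bar G(x)=G(x)$ by (3.11). The implicit function theorem shows that $\bar G$ is smooth. Hence, if $\nabla^2G(x)$ exists,

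$$\nabla^2G(x)\preceq\nabla^2\bar G(x)=A_x(I-A_x/4)^{-1},\qquad A_x=\nabla^2\bar q(y(x)).$$

As $x\to x_0$, the matrix $A_x$ tends to $\nabla^2q_i(y_0)$. Let $d$ be a unit eigenvector of this limit with eigenvalue $\alpha\le-\theta^2$. Since $\alpha/(1-\alpha/4)<-\theta^2/2$, (3.10) follows. $\square$

## 4. Lower bounds for vector optimization problems

We take $K=10^{11}$, without attempting to optimize it, and $\theta=4\sqrt{\eta/L}$. Then $\theta\le1/600$ whenever $L\ge K\eta$. Given a number of queries $T$, put $N=T+1$ and, for $0\le k\le N$,

$$R_k=100\,\delta\,8^{k-N},\qquad w_k=\theta R_k,\qquad \ell_k=R_k/\sqrt m.\tag{4.1}$$

Let $\tau=\ell_0/\lceil1/\theta\rceil$ and $\mathbb G=\tau\mathbb Z^m$. Cubes of side $\tau$ have diameter at most $w_0$.

A *configuration* is a sequence $Z_0,\dots,Z_N$, where $Z_k$ is a coset of $\ell_k\mathbb Z^m$ in $\mathbb G$. There are finitely many configurations. We give them the uniform distribution, so that the $Z_k$ are independent. Set $Z_{-1}=\mathbb G$.

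For each $a\in Z_{k-1}$, let $b$ be the unique point of $Z_k$ with $b-a\in(-\ell_k/2,\ell_k/2]^m$. Then $\|b-a\|\le R_k/2$. The valleys of size $R_k$ from these points $a$ to the corresponding points $b$ form *level $k$*.

We choose the offsets once for all configurations. Let $\Pi>2R_N$ be an integer multiple of $\ell_N$. Consider all triples $(k,a,b)$ with $0\le k\le N$, $a,b\in\mathbb G$, and $\|a-b\|\le R_k/2$. They form finitely many classes modulo translations by $\Pi\mathbb Z^m$, and we assign one offset to each class. Distinct members of a class have disjoint beds.

Take valleys $q_0,\dots,q_r$ from different classes, with widths $\tilde w_i$ and offsets $\gamma_i$, and let $q_i^0$ denote the same valleys with zero offset. The $q_i$ agree at $x$ exactly when

$$\big(q_i^0(x)-q_0^0(x)\big)_{i=1}^r=\big(\tilde w_0^2\gamma_0-\tilde w_i^2\gamma_i\big)_{i=1}^r.$$

By Sard's theorem, for almost every choice of offsets the right side is a regular value of the map on the left. There are only countably many such families. We can therefore fix the offsets so that *any valleys having the same negative value at a point have affinely independent gradients there*.

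Let $g_k$ be the minimum of the valleys of levels $0,\dots,k$. The balls $B(a,w_0/2)$, $a\in\mathbb G$, cover $\mathbb R^m$. Lemma 3.1 gives

$$-2w_k^2\le g_k<0.\tag{4.2}$$

A valley can thus be active only in its bed, and the beds form a locally finite family. Define $G_k$ from $g_k$ by (3.8). Put $\varphi_k=G_k*\chi_\rho$, where $\chi_\rho$ is a nonnegative $C^\infty$ function of integral one supported in $B(0,\rho)$. Each $\varphi_k$ depends only on $Z_0,\dots,Z_k$, is $\Pi\mathbb Z^m$-periodic, and satisfies

$$-2w_k^2\le\varphi_k\le0,\qquad\|\nabla^2\varphi_k\|\le4.\tag{4.3}$$

**LEMMA 4.1.** *There is $0<\rho\le w_0$ such that, in every configuration, $\nabla^2\varphi_N(x)$ has an eigenvalue at most $-\theta^2/2$ whenever $\operatorname{dist}(x,Z_N)\ge5w_N$.*

*Proof.* Consider a valley of level $k<N$ ending at $b\in Z_k$. A valley of level $k+1$ starts at $b$. On $B(b,4w_k)=B(b,w_{k+1}/2)$, its value is at most

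$$-w_{k+1}^2/3<-2w_k^2.$$

So the first valley is not active for $g_N$ on that ball. By Lemma 3.1(iii), if $\operatorname{dist}(y,Z_N)\ge4w_N$, every valley active at $y$ has a Hessian eigenvalue equal to $-\theta^2$.

If $\operatorname{dist}(x,Z_N)\ge5w_N$, then (3.9) and (4.2) give $\operatorname{dist}(y(x),Z_N)\ge4w_N$. Lemma 3.2 therefore applies at $x$. The set of these points $x$ is compact modulo $\Pi\mathbb Z^m$, and there are finitely many configurations. Hence one radius $\rho\le w_0$ can be chosen so that each ball $B(x,\rho)$ lies in a neighborhood on which (3.10) holds with a fixed direction. Averaging (3.10) against $\chi_\rho$ proves the lemma. $\square$

Fix this $\rho$. Let $V_j$ be the closed $w_j$-neighborhood of the union of the beds of level $j$. It depends only on $Z_{j-1}$ and $Z_j$.

**LEMMA 4.2.** *If $x\notin V_j$ for all $k<j\le N$, then $\varphi_N=\varphi_k$ near $x$.*

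*Proof.* Let $\|x'-x\|\le2w_0$, and let $y$ be the maximizer defining $G_k(x')$. By (3.9), $\|y-x\|\le w_k+2w_0<w_j$ for every $j>k$. All valleys of these higher levels are therefore positive at $y$, and $g_N(y)=g_k(y)$. It follows that $G_N(x')\ge G_k(x')$. The opposite inequality follows from $g_N\le g_k$. Thus $G_N=G_k$ on $B(x,2w_0)$, and $\varphi_N=\varphi_k$ on $B(x,w_0)$. $\square$

**LEMMA 4.3.** *For every fixed $x\in\mathbb R^m$ and $1\le j\le N$,*

$$\mathbb P(x\in V_j)\le p:=(10^4\theta)^{m-1},\qquad \mathbb P\big(\operatorname{dist}(x,Z_N)\le\delta+5w_N\big)\le10^{-m}.\tag{4.8}$$

*Proof.* Let $S$ be either of the two random periodic sets in question. Its law is invariant under translations by $\mathbb G$. Hence $\mathbb P(x\in S)$ is the expected proportion of the points of $x+\mathbb G$ that belong to $S$. Surround each such point by a cube of side $\tau$. This shows that the proportion is at most the volume density of the $w_0$-neighborhood of $S$.

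We use the bound $\omega_k\le(5/\sqrt k)^k$ for the volume of the unit ball of $\mathbb R^k$. The $w_0$-neighborhood of $V_j$ is covered by cylinders of radius $4w_j$ and length $2R_j$, one for each point of $Z_{j-1}$. Its density is therefore at most

$$\Big(\frac{8\sqrt m}{R_j}\Big)^m2R_j\,\omega_{m-1}(4w_j)^{m-1}\le16\sqrt{em}\,(160\,\theta)^{m-1}\le p.$$

For the second set, the density is at most

$$\frac{\omega_m(\delta+6w_N)^m}{\ell_N^m}\le\Big(5\Big(\frac1{100}+6\theta\Big)\Big)^m\le10^{-m}.\qquad\square$$

*Proof of Theorem 2.4.* To each configuration associate the $C^\infty$ function

$$f=\tfrac L4\,\varphi_N\,c.\tag{4.9}$$

For every $\lambda\in\Lambda$, $\langle\lambda,f\rangle=\frac L4\varphi_N$. By (4.3), this function has an $L$-Lipschitz gradient and oscillation at most $Lw_N^2/2=8\cdot10^4\eta\delta^2$. Thus $f\in\mathcal F(L,\Delta)$.

Suppose that $\operatorname{dist}(y,Z_N)\ge5w_N$. Lemma 4.1 gives a unit vector $d$ such that

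$$\nabla^2f(y)(d,d)=\alpha c,\qquad\alpha\le-L\theta^2/8=-2\eta.$$

Changing the sign of $d$ if necessary, we also have $\nabla f(y)d\in-C$. So $y$ is not an $\eta$-Clarke point. A successful output must consequently lie within $\delta+5w_N$ of $Z_N$. Note also that our choice of $K$ gives $p\le1/(7Q)$.

Fix a deterministic algorithm. Consider the *auxiliary run* in which its $t$th query $x_t$ is answered by the germ of $\frac L4\varphi_tc$, for $t=1,\dots,T$. Denote its output by $x_N$. In this run $x_t$ depends only on $Z_0,\dots,Z_{t-1}$.

For $1\le j\le N$, let $E_j$ be the event that $x_t\in V_j$ for some $t<j$. Let $E$ be the event that $\operatorname{dist}(x_N,Z_N)\le\delta+5w_N$. If no $E_j$ occurs, Lemma 4.2 and induction on $t$ show that the auxiliary run coincides with the true run on (4.9). If $E$ does not occur either, the true run fails.

The event $E_1$ is empty, and $E_j$ depends only on $Z_0,\dots,Z_j$. The points $x_1,\dots,x_{j-1}$ are determined by $Z_0,\dots,Z_{j-2}$, whereas $V_j$ is independent of these cosets. Lemma 4.3 gives

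$$\mathbb P(E_j\mid Z_0,\dots,Z_{j-2})\le(j-1)p\quad(j\ge2),\qquad \mathbb P(E\mid Z_0,\dots,Z_{N-1})\le10^{-m}.\tag{4.10}$$

The probability of success over a random configuration is therefore at most

$$\tfrac12T(T+1)p+10^{-m}\le T^2/Q+10^{-m}.$$

The family (4.9) does not depend on the algorithm. Averaging over the random choices of a randomized algorithm and selecting a configuration proves (ii).

For (i), let $T\le Q$, so that $Tp\le1/7$. We choose the cosets successively so that, for $j<N$,

$$E_j\text{ does not occur},\qquad\mathbb P(E_{j+1}\mid Z_0,\dots,Z_j)\le\tfrac12.\tag{4.11}$$

Here $E_0$ is empty, and any $Z_0$ will do. Suppose that $Z_0,\dots,Z_{j-1}$ have been chosen, with $j<N$. The first requirement excludes at most half of the choices of $Z_j$. By (4.10) and Markov's inequality, the second excludes a proportion at most $2Tp<1/2$. Some choice remains.

Finally, $E_N$ and $E$ together exclude a proportion at most $1/2+10^{-m}$ of the choices of $Z_N$. In the resulting configuration none of the events occurs, and the algorithm fails. $\square$

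Allowing many negative eigenvalues does not remove the difficulty.

**COROLLARY 4.4.** *Consider the scalar case. Let $k\ge1$ be an integer with $m'=\lfloor m/(2k)\rfloor\ge2$, and suppose that $L\ge K\eta$ and $\Delta\ge2kK\eta\delta^2$. For every randomized local algorithm with $T$ queries, there is a $C^\infty$ function in $\mathcal F(L,\Delta)$ for which the following holds with probability at least*

$$1-4k^2T^2\,(K\eta/L)^{(m'-1)/2}-2\cdot10^{-m'}.$$

*At every point within distance $\delta$ of the output, the Hessian has at least $k$ eigenvalues not exceeding $-2\eta$.*

*Proof.* Construct $\varphi_N$ in dimension $m'$ for $2kT$ queries. Apply the algorithm to

$$f(x)=\tfrac L4\sum_{i=1}^{2k}\varphi_N(x^{(i)}),$$

where the $x^{(i)}$ are disjoint blocks of $m'$ coordinates. This function belongs to $\mathcal F(L,\Delta)$. One query to $f$ can be answered by $2k$ queries to $\varphi_N$. As above, the true and auxiliary runs coincide outside an event of probability at most $4k^2T^2p$, where $p$ is now computed in dimension $m'$.

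The auxiliary output is independent of $Z_N$. By Lemma 4.3 and Markov's inequality, the probability that more than $k$ of its blocks lie within $\delta+5w_N$ of $Z_N$ is at most $2\cdot10^{-m'}$. Each remaining block supplies one of the required eigenvalues, by Lemma 4.1. Averaging over the algorithm's random choices and selecting a configuration completes the proof. $\square$

## 5. Upper bounds

In this section $\varphi=\langle\lambda,f\rangle$.

*Proof of Theorem 2.5.* We first observe that $x$ is an admissible output if

$$\varphi(z)>\varphi(x)-\eta\delta^2/2\quad\text{whenever }\|z-x\|=\delta.\tag{5.1}$$

Indeed, $\varphi+\frac\eta2\|\cdot-x\|^2$ then attains its minimum over $B(x,\delta)$ at an interior point $y$. We have $\nabla\varphi(y)=-\eta(y-x)$, so $\|\nabla\varphi(y)\|\le\eta\delta$. For a unit vector $d$ and small $t>0$,

$$\varphi(y+td)-\varphi(y)-t\nabla\varphi(y)d\ge-\eta t^2/2.$$

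Hence $\langle\lambda,l\rangle\ge-\eta$ for every $l\in f''_P(y;d)$. Since $\langle\lambda,\cdot\rangle<-\eta$ on $-\eta c-\operatorname{int}C$, the point $y$ is an $\eta$-Peano point. If $\Delta<\eta\delta^2/2$, then (5.1) holds at the origin.

Otherwise, start at $x=0$ and repeat the following step. If $\|\nabla\varphi(x)\|\ge L\delta$, move to $x-\nabla\varphi(x)/L$. This lowers $\varphi$ by at least $L\delta^2/2$. If $\|\nabla\varphi(x)\|<L\delta$, evaluate $\varphi$ on a maximal $\varepsilon\delta$-separated subset of the sphere $\|z-x\|=\delta$, where $\varepsilon^2=\eta/(6L)$. Move to any of these points that lowers $\varphi$ by at least $\eta\delta^2/4$. If there is none, return $x$.

There are at most $1+4\Delta/(\eta\delta^2)$ steps. Comparing the volumes of disjoint balls with that of a spherical shell shows that the separated set has at most $2m(1+2/\varepsilon)^{m-1}$ points. Each step therefore uses at most $(25\sqrt{L/\eta})^{m-1}$ evaluations, which gives (2.3).

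It remains to check (5.1) at termination. Let $z^*$ minimize $\varphi$ on the sphere. Then $\nabla\varphi(z^*)=\alpha(z^*-x)$ with $|\alpha|\le2L$. Some tested point $z$ satisfies $\|z-z^*\|\le\varepsilon\delta$. Since $\langle z^*-x,z-z^*\rangle=-\|z-z^*\|^2/2$,

$$\varphi(x)-\eta\delta^2/4<\varphi(z)\le\varphi(z^*)+\tfrac32L\varepsilon^2\delta^2=\varphi(z^*)+\eta\delta^2/4.$$

This is (5.1). $\square$

*Proof of Proposition 2.6.* Let $\psi(x)$ be the mean of $\varphi$ over $B(x,\delta)$. Its gradient is $L$-Lipschitz, and $\psi(0)-\inf\psi\le\Delta+L\delta^2$. The two means in the statement are $\nabla\psi(x)$ and $\nabla^2\psi(x)$. By the divergence theorem,

$$\nabla^2\psi(x)=\frac m\delta\,\mathbb E\big[(\nabla\varphi(x+\delta u)-\nabla\varphi(x))u^{\mathsf T}\big]=\frac m\delta\,\mathbb E\big[\nabla\varphi(x+\delta u)u^{\mathsf T}\big],\tag{5.2}$$

where $u$ is uniform on the unit sphere. Thus $\nabla^2\psi$ is $(mL/\delta)$-Lipschitz. Put

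$$t=\frac{\eta\delta}{2mL},\qquad J=\Big\lceil1+\frac{12(\Delta+L\delta^2)}{\eta t^2}\Big\rceil.$$

At each of at most $J$ steps, starting at the origin, form sample means $\hat g$ and $\hat H$ estimating $\nabla\psi(x)$ and $\nabla^2\psi(x)$, and symmetrize $\hat H$. Gradient samples lie within $L\delta$ of $\nabla\varphi(x)$. Samples from the first formula in (5.2) have Frobenius norm at most $mL$. By Chebyshev's inequality, polynomially many samples ensure that, with probability at least $2/3$, all the errors are at most $\eta t/12$ and $\eta/4$, respectively. Assume this event.

If $\|\hat g\|>\eta\delta/2$, move to $x-\hat g/L$. This lowers $\psi$ by at least $\|\hat g\|^2/(4L)\ge\eta t^2/12$. Otherwise, if $\hat H$ has an eigenvalue below $-3\eta/4$, move to $x+td$, where $d$ is a corresponding unit eigenvector with $\langle\hat g,d\rangle\le0$. Taylor's formula gives

$$\psi(x+td)-\psi(x)\le\frac{\eta t^2}{12}-\frac{\eta t^2}4+\frac{mLt^3}{6\delta}=-\frac{\eta t^2}{12}.$$

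Hence within $J$ steps neither case applies. At that point $\|\nabla\psi(x)\|\le\eta\delta$ and $\nabla^2\psi(x)\succeq-\eta I$. $\square$

*Remark 5.1.* We have not determined the exact randomized exponent, which our results place between $(m-1)/4$ and $(m-1)/2$. Randomization is known to give a square-root gain in discrete local search [1]. Nor do we claim that the dependence on $\Delta$ in (2.3) is optimal. Finally, the functions (4.9) use $T+2$ scales, and no bound is imposed on their third derivatives. This is unavoidable in view of [13]: the lower bounds concern what can be guaranteed from a Lipschitz bound on the first derivative alone.
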